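# THE PRICE OF SEPARABILITY IN PROXIMAL POINT AND AUGMENTED LAGRANGIAN METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** *The proximal point method of Humes and Silva accepts any strictly convex regularization $\phi$ whose gradient vanishes at the origin. We study its worst-case error after $N$ exact steps with a constant parameter, taken over all dimensions and for a given initial distance to a minimizer. For $\phi=\|\cdot\|_p^s/s$ with $1<p,s<\infty$, this error has exact order $N^{-(s-1)/(1+s\mu_p^2)}$, where $2\mu_p$ is the skewness of $\ell_p$. Thus $\frac14\sum_j x_j^4$ gives $N^{-2}$, whereas $\frac14\|x\|_2^4$ gives $N^{-3}$. We also prove a lower bound for every regularization $\sum_j\omega(x_j)$, with the initial distance measured through $\phi$ itself. The best exponent in this class lies strictly between $2$ and $2.05$, although powers of the Euclidean norm reach every exponent. The lower bounds carry over to the dual sequences of the corresponding augmented Lagrangian methods, even on linear programs.*

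**Keywords:** Proximal point methods, separable penalties, augmented Lagrangians, lower bounds.

## 1. INTRODUCTION

Nonquadratic regularizations for the Proximal Point Method (PPM) are usually of two kinds: functions of the Euclidean norm, and sums $\sum_j\omega(x_j)$ of copies of a scalar kernel. The second kind is convenient in constrained optimization, where it produces one penalty term per constraint [2]. Humes and Silva [6] cover both with the $\phi$-PPM,

$$x^{i+1}=\operatorname*{argmin}_{x\in\mathbb R^n}\{f(x)+\alpha_i\phi(x-x^i)\}.$$

They prove that its accumulation points minimize $f$, and they observe that the first kind gives Fejér monotone iterates. They give no rate of convergence.

In this article we show that the two kinds differ sharply when the rate must be independent of the dimension. Take $\alpha_i$ constant and fix the initial distance to a minimizer. The regularization $\|\cdot\|_2^p/p$ guarantees an error $O(N^{-(p-1)})$. For its separable counterpart $\|\cdot\|_p^p/p$, we prove that the exact exponent is

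$$\theta_p=\frac{p-1}{1+p\mu_p^2},\qquad \mu_p=\max_{t>0}\frac{|t^{p-1}-t|}{1+t^p}.\tag{1}$$

It satisfies $\theta_2=1$, $\theta_4=\theta_6=2$, and $\theta_p<2.05$ for all $p$. Moreover, under the normalization of Section 4, no scalar kernel does better than the best power.

Section 2 gives a substitute for Fejér monotonicity and derives upper bounds from it. Section 3 constructs functions that attain these bounds. Section 4 treats arbitrary separable kernels, and Section 5 applies the results to augmented Lagrangians. Section 6 discusses their scope. Two technical proofs are left to the appendix.

## 2. PROXIMAL POINT METHODS AND POWERS OF A NORM

We work under the following assumptions, the second of which comes from [6].

**ASSUMPTION 1:** $f:\mathbb R^n\to(-\infty,\infty]$ is convex, proper and lower semi-continuous (lsc), it has a minimizer $x^*$, and $x^0\in\operatorname{dom}f$. We write $f^*=f(x^*)$.

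**ASSUMPTION 2:** $\phi$ is lsc and strictly convex, and it is differentiable at $0$, with $\phi(0)=0$ and $\nabla\phi(0)=0$.

The parameters $\alpha_i$ are positive. With $v^i\doteq x^i-x^{i+1}$, a step of the method is characterized by the existence of $\gamma^i$ such that

$$\gamma^i\in\partial f(x^{i+1}),\qquad -\gamma^i\in\alpha_i\partial\phi(-v^i).\tag{2}$$

The rate $O(1/N)$ of the classical method is due to Güler [5], and higher powers of the Euclidean norm were analyzed by Nesterov [8]. The closest result to ours is Theorem 3.3 of Oikonomidis, Bodard, Laude and Patrinos [9]. For $\phi=\|\cdot\|_p^p/p$ and $p\ge2$, it gives the rate $O(N^{-(p-1)})$, with a constant that depends on the radius of the initial level set. That radius may be infinite, and it cannot be bounded by the initial distance. Richtárik and Qian [10] meet the same obstacle for a linearized method in general norms. They show that a step can move away from the solution, and they prove an $O(N^{-1/3})$ bound that does not involve level sets.

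Let $\|\cdot\|$ be a strictly convex norm with a gradient $D(x)$ at every $x\ne0$, and let $\|\cdot\|_*$ be its dual. Let $\mu\ge0$ satisfy

$$\langle D(v),x\rangle-\langle D(x),v\rangle\le2\mu\qquad\text{whenever }\|x\|=\|v\|=1.\tag{3}$$

The least admissible value of $2\mu$ is the *skewness* of the norm. Fitzpatrick and Reznick [4] introduced it and computed it for $L^p$. We prove the facts that we need. Write $q=p/(p-1)$ and $J(x)_j=|x_j|^{p-1}\operatorname{sgn}x_j$.

**LEMMA 1:** *Let $1<p<\infty$.*

(i) *The norm $\|\cdot\|_p$ satisfies (3) with $\mu=\mu_p$.*

(ii) *$\mu_p=\max_{y\ge0}\sinh(|1-2/p|\,y)/\cosh y$. In particular, $\mu_2=0$, $\mu_4^2=1/8$, $\mu_6^2=1/4$, and $0<\mu_p<1$ for $p\ne2$.*

(iii) *If $p\ne2$, there are $a,b>0$ such that*

$$a^p+b^p=1,\qquad ab^{p-1}-a^{p-1}b=\mu_p<\frac ab,\qquad (p-1)\frac ab\le p\mu_p+\frac1{\mu_p}.$$

*Proof:* By (1), $J(v)_jx_j-J(x)_jv_j\le\mu_p(|x_j|^p+|v_j|^p)$. Since $D=J$ on the unit sphere, summing over $j$ gives (i).

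The substitution $t^p=e^{\pm2y}$ gives the formula in (ii). For $p=4$ the quotient is $z/(1+2z^2)$ with $z=\sinh(y/2)$. For $p=6$ it is $2z/(1+4z^2)$ with $z=\sinh(y/3)$. The stated values follow.

For (iii), the function $ab^{p-1}-a^{p-1}b-\mu_p(a^p+b^p)$ attains its maximum, zero, at a point of the open quadrant with $a^p+b^p=1$. At that point $\mu_p<ab^{p-1}<a/b$. Both partial derivatives vanish, so

$$(b/a)^{p-1}=(p-1)b/a+p\mu_p>\mu_p,\qquad (p-1)a/b=(a/b)^{p-1}+p\mu_p.$$

These two relations give the last inequality. □

For $\phi=\|\cdot\|^s/s$ with $s>1$, define

$$\beta\doteq\mu^2,\qquad\theta\doteq\frac{s-1}{1+s\beta},\qquad\tau_i\doteq\Big(\frac{\alpha_0}{\alpha_i}\Big)^{1/(s-1)},\qquad T_N\doteq\sum_{i<N}\tau_i.$$

When $\alpha_i$ is constant, $T_N=N$. The next theorem balances a decreasing error against a growing norm, in the spirit of the analysis of greedy approximation by DeVore and Temlyakov [3].

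**THEOREM 1:** *Let Assumption 1 and (3) hold, let $\phi=\|\cdot\|^s/s$, and let $R=\|x^0-x^*\|$. Then $(f(x^i)-f^*)^\beta\|x^i-x^*\|$ is non-increasing (with $0^0=1$). Moreover, for $N\ge1$,*

$$f(x^N)-f^*\le C\alpha_0R^s\,T_N^{-\theta},\qquad\|\gamma^{N-1}\|_*\le C\alpha_0R^{s-1}T_N^{-\theta(1+\beta)},\qquad\|x^N-x^*\|\le CR\,T_N^{\theta\beta},\tag{4}$$

*where $C$ depends only on $s$ and $\mu$.*

*Proof:* The case $R=0$ is trivial. By translation and scaling we may take $x^*=0$, $f^*=0$ and $R=\alpha_0=1$. For $T_i\le t<T_{i+1}$ put

$$x(t)=x^i-\frac{t-T_i}{\tau_i}v^i,\qquad\nu(t)=\frac{\|v^i\|}{\tau_i},\qquad H(t)=f(x^{i+1})+\langle\gamma^i,x(t)-x^{i+1}\rangle.$$

If $v^i=0$, then $x^i$ is a minimizer, and $H=\nu=0$ from then on. Otherwise (2) reads $\gamma^i=\nu^{s-1}D(v^i)$. Hence $H'=-\nu^s$ and $H>0$ on this interval. The subgradient inequality gives

$$H(T_i)\le f(x^i),\qquad H(t)\le\langle\gamma^i,x(t)\rangle.$$

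Since the left limit of $H$ at $T_{i+1}$ is $f(x^{i+1})$, all jumps of $H$ are downward.

Let $A=\langle D(v^i),x(t)\rangle/\|x(t)\|$. Then $0<H\le\nu^{s-1}A\|x\|$, and so $0<A\le1$. By (3), the derivative of $\|x(t)\|$ is at most $\nu(2\mu-A)$. Therefore

$$\frac d{dt}\log\big(H^\beta\|x\|\big)\le\frac\nu{\|x\|}\Big(-\frac{\mu^2}A+2\mu-A\Big)\le0.\tag{5}$$

This proves the first assertion.

Since $\nu(0)^s\le H(0)\le\nu(0)^{s-1}$, we have $H(0)\le1$. Thus $H^\beta\|x\|\le1$ at all times, and $H^{1+\beta}\le\nu^{s-1}$. It follows that

$$H'\le-H^{(1+\beta)s/(s-1)}=-H^{1+1/\theta}.$$

Integration gives $H(t)\le(\theta/t)^\theta$, which is the first bound in (4).

Monotonicity of $\partial f$ gives $\|\gamma^{i+1}\|_*\|v^{i+1}\|=\langle\gamma^{i+1},v^{i+1}\rangle\le\langle\gamma^i,v^{i+1}\rangle$. Hence $\|\gamma^i\|_*=\nu^{s-1}$ is non-increasing, and $\frac t2\nu(t)^s\le H(t/2)$. Consequently,

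$$\nu(t)\le Ct^{-(1+\theta)/s}=Ct^{\theta\beta-1}.$$

The second bound follows because $(s-1)(1-\theta\beta)=\theta(1+\beta)$. The third follows by integrating $\nu$ if $\beta>0$, and from the first assertion if $\beta=0$. □

For the Euclidean norm, $\theta=s-1$. This exponent is attained by a standard example (see [11] for $s=2$): with $\alpha_0=1$, take $f(x)=(2T_N)^{1-s}|x|$ and $x^0=1$, so that $x^N=1/2$.

## 3. A WORST CASE FOR THE $\ell_p$ NORMS

In this section $p\ne2$, $\mu=\mu_p$, and $a,b$ are given by Lemma 1. Equality in (5) holds when coordinates carrying a fraction $a^p$ of $\|x\|_p^p$ shrink at relative rate $b/a$, while the others grow at relative rate $a/b$. This motion changes the fractions. We restore them by repeatedly moving one coordinate from the growing group to the shrinking group. The main point is that a single convex function drives the whole path.

Put $\rho(\delta)\doteq\|(a-\delta b,\,b+\delta a)\|_p$. Hölder's inequality, applied with $J(a,b)$, and the triangle inequality give

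$$1+\mu\delta\le\rho(\delta)\le1+\delta\qquad(\delta\ge0).\tag{6}$$

**LEMMA 2:** *Let $\delta_0,\dots,\delta_{m-1}\in(0,\mu)$, $h_0>0$ and $d_0=1$, and set*

$$h_{k+1}=(1-\delta_k/\mu)h_k,\qquad d_{k+1}=\rho(\delta_k)d_k.$$

*There are a finite polyhedral convex function $f$ on $\mathbb R^{m+1}$, with unique minimizer $0$ and $f(0)=0$, and positive vectors $y^0,\dots,y^m$ such that:*

(i) *$\|y^k\|_p=d_k$ and $f(y^k)=h_k$;*

(ii) *$y^{k+1}=y^k-\delta_kw^k$ with $\|w^k\|_p=d_k$, and $\xi^k\doteq h_kJ(w^k)/(\mu d_k^p)$ is a subgradient of $f$ at every point of $[y^k,y^{k+1}]$;*

(iii) *the last coordinate of every $\xi^k$ is at most $-a^{p-1}\|\xi^{m-1}\|_q$.*

*Proof:*

1. *The path.* Index the coordinates by $0,\dots,m$. Let $r_k^-=1-\delta_kb/a\in(0,1)$ and $r_k^+=1+\delta_ka/b$. Since $\rho(\delta_k)^p=a^p(r_k^-)^p+b^p(r_k^+)^p<(r_k^+)^p$, the numbers

$$t_{-1}=1,\qquad t_k=\Big(\frac{b\,d_k}{r_0^+\cdots r_{k-1}^+}\Big)^p\quad(0\le k<m),\qquad t_m=0$$

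are strictly decreasing. Define $y_j^0=(t_{j-1}-t_j)^{1/p}$, and then

$$w_j^k=\begin{cases}(b/a)\,y_j^k,&j\le k,\\-(a/b)\,y_j^k,&j>k,\end{cases}\qquad y^{k+1}=y^k-\delta_kw^k.$$

Stage $k$ multiplies the coordinates $j\le k$ by $r_k^-$ and the others by $r_k^+$. Hence $\sum_{j>k}(y_j^k)^p=b^pd_k^p$ for $k<m$. If $\|y^k\|_p=d_k$, it follows that $\sum_{j\le k}(y_j^k)^p=a^pd_k^p$, and thus $\|y^{k+1}\|_p=d_{k+1}$. By induction these identities hold at every stage. They give $\|w^k\|_p=d_k$ and $\langle J(w^k),y^k\rangle=\mu d_k^p$, so

$$\langle\xi^k,y^k\rangle=h_k,\qquad\langle\xi^k,y^{k+1}\rangle=h_{k+1}.\tag{7}$$

2. *The slopes.* The entry $\xi_j^k$ is negative for $k<j$ and positive for $k\ge j$. We claim that $|\xi_j^k|$ is non-increasing in $k$ on each of these two ranges. The ratio of consecutive values is

$$(1-\delta_k/\mu)(r_k^\pm)^{p-1}/\rho(\delta_k)^p,$$

with $r_k^+$ on the first range and $r_k^-$ on the second. It suffices to consider $r_k^+$. The weighted arithmetic-geometric mean inequality, Lemma 1(iii) and (6) give

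$$(1-\delta_k/\mu)^{1/p}(r_k^+)^{(p-1)/p}\le1+\frac{\delta_k}p\Big((p-1)\frac ab-\frac1\mu\Big)\le1+\mu\delta_k\le\rho(\delta_k).$$

This proves the claim. Since $w_m^{m-1}=-ad_{m-1}$, it also proves (iii).

3. *The function.* Fix $k$ and put $E_l=h_l-\langle\xi^k,y^l\rangle$, so that $E_k=0$. We show that $E_l\ge0$ for all $l$. For $l<m$ let

$$B^-=\sum_{j\le l}(\xi_j^l-\xi_j^k)y_j^l,\qquad B^+=\sum_{j>l}(\xi_j^l-\xi_j^k)y_j^l.$$

By (7), $E_l=B^-+B^+$ and $E_{l+1}=r_l^-B^-+r_l^+B^+$. If $l\ge k$, step 2 gives $B^+\ge0$, and hence $E_{l+1}\ge r_l^-E_l$. If $l<k$, it gives $B^-\ge0$, and hence $r_l^+E_l\ge E_{l+1}$. Induction from $l=k$ in both directions yields $E_l\ge0$.

Now take $\eta=\min_lh_l/\|y^l\|_\infty$ and

$$f(y)=\max\{\eta\|y\|_\infty,\langle\xi^0,y\rangle,\dots,\langle\xi^{m-1},y\rangle\}.$$

Then $f(y^l)=h_l$ for every $l$. The linear minorant $\langle\xi^k,\cdot\rangle$ agrees with $f$ at $y^k$ and $y^{k+1}$, and therefore on the segment between them. This gives (i) and (ii). □

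It remains to choose the $\delta_k$ so that the method, with prescribed parameters, traverses this path.

**THEOREM 2:** *Let $1<p,s<\infty$, $p\ne2$, and $\phi=\|\cdot\|_p^s/s$. Suppose that*

$$\sum_{i\ge1}(\tau_i/T_i)^2<\infty.\tag{8}$$

*There are $c,C>0$, depending only on $p$, $s$ and $\{\tau_i\}$, with the following property. For all $N\ge1$ and $R>0$ there are a dimension $n\le C(1+\log T_N)^2$, a finite polyhedral convex $f$ on $\mathbb R^n$ with a unique minimizer $x^*$, and a point $x^0$ with $\|x^0-x^*\|_p=R$ and $f(x^0)-f^*\le\alpha_0R^s$, such that*

$$f(x^N)-f^*\ge c\,\alpha_0R^s\,T_N^{-\theta},\qquad\|\gamma^{N-1}\|_q\ge c\,\alpha_0R^{s-1}T_N^{-\theta(1+\beta)},\qquad\|x^N-x^*\|_p\ge cR\,T_N^{\theta\beta}.$$

Thus one instance attains all three bounds in (4). Condition (8) holds if $\alpha_i$ stays between two positive constants, and also if $\alpha_i=(i+1)^{-r}$ with $r>0$.

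*Proof:* By scaling we take $R=\alpha_0=1$.

1. *Blocks of iterations.* Let $c_0=1/(\mu(s-1))$ and $U_i=u_0+c_0T_i$. By (8) and dominated convergence, we can fix $u_0\ge1$, independently of $N$, so that $\sum_{i\ge0}(\tau_i/U_i)^2\le\mu^2/4$.

Let $\Lambda=2/\mu+\log T_N$. Define $0=i_0<\dots<i_m=N$ by taking for $i_{k+1}$ the largest $i\in(i_k,N]$ with $T_i-T_{i_k}\le U_{i_k}/\Lambda$, or $i_k+1$ if there is no such $i$. The durations $L_k=T_{i_{k+1}}-T_{i_k}$ satisfy

$$L_k/U_{i_k}\le\max\{1/\Lambda,\ \tau_{i_k}/U_{i_k}\}\le\mu/2.\tag{9}$$

By maximality, $U_{i_{k+2}}\ge(1+c_0/\Lambda)U_{i_k}$ whenever $k+2\le m$. Since $U_N/U_0\le1+c_0T_N$, we get $m\le C\Lambda^2$.

2. *The instance.* Set $h_0=\mu u_0^{1-s}$. Together with the recursions of Lemma 2, define

$$u_k=(\mu d_k^s/h_k)^{1/(s-1)},\qquad\delta_k=L_k/u_k.$$

Suppose that $u_k\ge U_{i_k}$, as is true for $k=0$. Then $\delta_k\le\mu/2$ by (9). By (6), the ratio

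$$u_{k+1}/u_k=\big(\rho(\delta_k)^s/(1-\delta_k/\mu)\big)^{1/(s-1)}$$

lies between $1+c_0\delta_k$ and $1+C\delta_k$. Hence $c_0L_k\le u_{k+1}-u_k\le CL_k$, and in particular $u_{k+1}\ge U_{i_{k+1}}$. The recursion is therefore well defined, and

$$c_0T_N\le u_m\le CT_N,\qquad\sum_k\delta_k^2\le m/\Lambda^2+\mu^2/4\le C.\tag{10}$$

Take $f$ from Lemma 2, and for $i_k\le i\le i_{k+1}$ put

$$x^i=y^k-\frac{T_i-T_{i_k}}{u_k}\,w^k\in[y^k,y^{k+1}].$$

For $i_k\le i<i_{k+1}$ we have

$$\alpha_i\nabla\phi(v^i)=u_k^{1-s}d_k^{s-p}J(w^k)=\xi^k\in\partial f(x^{i+1}).$$

By (2), these points are the iterates of the method. Thus $x^N=y^m$ and $\gamma^{N-1}=\xi^{m-1}$. Also $f(x^0)=h_0\le1$.

3. *The estimates.* For $0\le\delta\le\mu/2$ we have $\mu^2\log(1-\delta/\mu)+\log(1+\mu\delta)\ge-2\delta^2$. With (6) and (10), this gives $h_m^\beta d_m\ge c$. Substituting $h_m=\mu d_m^su_m^{1-s}$, we obtain

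$$d_m\ge c\,u_m^{\theta\beta},\qquad h_m\ge c\,u_m^{-\theta}.$$

Finally,

$$\|\xi^{m-1}\|_q=\frac{h_{m-1}}{\mu d_{m-1}}\ge\frac{h_m}{\mu d_m}=\Big(\frac{d_m}{u_m}\Big)^{s-1}\ge c\,u_m^{-\theta(1+\beta)}.$$

The result follows from (10). □

## 4. SEPARABLE REGULARIZATIONS

We now ask whether some other scalar kernel can do better than the powers. Let $\omega:\mathbb R\to[0,\infty]$ satisfy Assumption 2. It need not be even, smooth or finite. Take $\phi(v)=\sum_j\omega(v_j)$ and $\alpha_i=1$.

**DEFINITION 1:** $W_N(\omega)$ is the supremum of $f(x^N)-f^*$ over all $n$ and all $f,x^*,x^0$ under Assumption 1 such that

$$f(x^0)-f^*\le1,\qquad\phi\big(\tfrac12(x^*-x^0)\big)\le1.\tag{11}$$

For powers, the factor $\frac12$ affects only constants, and the preceding sections show that $W_N(|\cdot|^p/p)$ has exact order $N^{-\theta_p}$. For the non-separable regularization $\|\cdot\|_2^s/s$, the same supremum has order $N^{-(s-1)}$, with $s$ as large as we please.

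### 4.1. Preliminary results

**PROPOSITION 1:** *We have $\theta_p>2$ exactly when $4<p<6$. The maximum $\theta^*\doteq\max_{1<p<\infty}\theta_p$ is attained, and $2<\theta^*<2.05$.*

*Proof:* For $p\le2$ we have $\theta_p\le1$. For $p>2$ put $\kappa=1-2/p\in(0,1)$, so that

$$\theta_p=\frac{1+\kappa}{1-\kappa+2\mu_p^2}.$$

By Lemma 1(ii), $\mu_p^2$ is an attained maximum of strictly convex functions of $\kappa$. It is therefore strictly convex and continuous. The inequality $\theta_p>2$ means $4\mu_p^2<3\kappa-1$, and equality holds for $p=4$ and $p=6$. This proves everything except the upper bound.

Taking $y=\log4$ in Lemma 1(ii) gives $\mu_p^2\ge\frac{16}{289}(16^\kappa+16^{-\kappa}-2)$. At $\kappa=7/12$, this convex function has value $0.1792\ldots$ and derivative $0.7431\ldots$. Hence $\mu_p^2\ge0.179+0.743(\kappa-7/12)$ on $(0,1)$, and

$$1-\kappa+2\mu_p^2\ge0.491+0.486\kappa\ge0.488(1+\kappa).$$

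Thus $\theta_p\le1/0.488<2.05$. □

Put $\bar\omega(t)=\omega(t)+\omega(-t)$, and define the *order* of $\omega$ as

$$p\doteq\liminf_{t\downarrow0}\frac{\log\bar\omega(t)}{\log t}\in[1,\infty].$$

Let $\psi_p(t)=|t|^p/p$ for $p<\infty$, and let $\psi_\infty$ be the indicator function of $[-1,1]$, equal to $0$ there and to $\infty$ elsewhere. The next lemma adapts the idea by which Lindenstrauss and Tzafriri [7] found $\ell_p$ or $c_0$ inside every Orlicz sequence space.

**LEMMA 3:** *If $\omega$ has order $p$, then $\psi_p$ is the pointwise limit of a sequence of finite sums $\sum_l\bar\omega(\sigma_lt)$ with $\sigma_l>0$.*

*Proof:* See the appendix. □

### 4.2. A lower bound for every kernel

We extend (1) by setting $\theta_1=0$ and $\theta_\infty=1$.

**THEOREM 3:** *Let $\omega$ satisfy Assumption 2 and have order $p\in[1,\infty]$. There is a $c>0$, depending only on $p$, such that for all $N\ge1$,*

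$$W_N(\omega)\ge cN^{-\theta_p}\ge cN^{-\theta^*}.$$

*This remains true if Definition 1 is restricted to finite polyhedral functions.*

*Proof:*

1. *The limiting kernel.* We first exhibit an instance for the kernel $\psi_p$ in which every subproblem has a unique solution. The function $f\ge0$ will be finite and polyhedral, with $f(0)=0$ and

$$f(x^0)\le1,\qquad\sum_j\psi_p(x_j^0/2)<1,\qquad f(x^N)\ge cN^{-\theta_p}.$$

For $1<p<\infty$ and $p\ne2$, use Theorem 2 with $s=p$ and $R=1$. For $p=2$, use the example at the end of Section 2. For $p=1$, take $f(x)=|x|/2$ and $x^0=1$, so that the iterates do not move.

For $p=\infty$, a step minimizes $f$ on the cube of radius one around the current point. Define $x^0,\dots,x^N\in\mathbb R^N$ by

$$x_j^i=\begin{cases}i+2,&j>i,\\2j-i,&j\le i,\end{cases}\qquad j=1,\dots,N.$$

The vector $v^{i-1}=x^{i-1}-x^i$ has entries $1$ for $j\le i$ and $-1$ for $j>i$. Let

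$$f(x)=\tfrac13\max\Big\{0,\ \max_{1\le j\le N}\big(x_j/j^2+\varepsilon\langle v^{j-1},x\rangle\big)\Big\}.$$

For $i\ge1$ we have $x_j^i/j^2\le1/i$, with equality only for $j=i$. So, for small $\varepsilon>0$, the $i$-th linear piece is active at $x^i$. Its gradient has the same signs as $v^{i-1}$ and no zero entry. Hence $x^i$ is the unique minimizer of this piece, and of $f$, on the cube around $x^{i-1}$. For small $\varepsilon$ we also have $f(x^0)\le1$ and $f(x^N)\ge1/(4N)$. Finally, $\psi_\infty(x_j^0/2)=0$.

2. *Approximation.* Let $\psi^{(k)}\to\psi_p$ be given by Lemma 3. Run the method on $f$ from $x^0$ with the kernel $\psi^{(k)}$, and call the iterates $x^{i,k}$. We prove by induction on $i\le N$ that $x^{i,k}\to x^i$ as $k\to\infty$.

The steps $v^{i,k}$ satisfy $\sum_j\psi^{(k)}(v_j^{i,k})\le f(x^0)\le1$. Since $\psi_p(3)>1$, they are bounded. The functions $\psi^{(k)}$ are even and non-decreasing on $\mathbb R_+$, and $\psi_p$ is lsc. Therefore $\liminf_k\psi^{(k)}(t_k)\ge\psi_p(t)$ whenever $t_k\to t$.

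Assume that $x^{i,k}\to x^i$, and compare the optimal step $v^{i,k}$ with the trial step $v^i$. Every accumulation point $v$ of $\{v^{i,k}\}_k$ then satisfies

$$f(x^i-v)+\sum_j\psi_p(v_j)\le f(x^{i+1})+\sum_j\psi_p(v_j^i).$$

By uniqueness $v=v^i$, which completes the induction. We can thus fix $k$ such that $f(x^{N,k})\ge f(x^N)/2$ and $\sum_j\psi^{(k)}(x_j^0/2)\le1$.

3. *Embedding.* Write $\psi^{(k)}(t)=\sum_l\omega(\sigma_lt)$, where the $\sigma_l$ now occur in opposite pairs. The injective linear map $Mx=(\sigma_lx_j)_{j,l}$ satisfies $\phi(Mv)=\sum_j\psi^{(k)}(v_j)$. Set $\tilde f(Mx)=f(x)$, and $\tilde f=\infty$ outside the range of $M$. The $\phi$-PPM for $\tilde f$, started at $Mx^0$, generates the points $Mx^{i,k}$, and (11) holds. This proves the bound.

To obtain a finite polyhedral function, replace $\tilde f$ by $\inf_y\{\tilde f(y)+K\|\cdot-y\|_1\}$ with $K>\max_{i<N}\|\gamma^i\|_\infty$, where the $\gamma^i$ satisfy (2) for $\tilde f$. This preserves the minimum, the values at the iterates $1,\dots,N$, and relations (2) and (11). □

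**COROLLARY 1:** *The largest $r$ such that $W_N(\omega)=O(N^{-r})$ for some $\omega$ under Assumption 2 is $\theta^*\in(2,2.05)$. It is attained by $|t|^p/p$ for some $p\in(4,6)$.*

*Proof:* Combine Theorems 1 and 3 with Proposition 1. □

The exponent in Theorem 3 is exact whenever the kernel is asymptotic to a power $p>1$. This covers all four kernels in Figure 1 of [6].

**PROPOSITION 2:** *Let $\omega$ satisfy Assumption 2 and let $1<p<\infty$. If $\omega(t)/|t|^p$ has a finite positive limit as $t\to0$, then $W_N(\omega)=N^{-\theta_p+o(1)}$.*

*Proof:* See the appendix. □

## 5. AUGMENTED LAGRANGIANS

Consider a convex program with finite optimal value,

$$\min\{f_0(z)\mid g(z)\le0,\ z\in X^0\},\tag{P}$$

where $f_0$ and the components of $g$ are finite. Its dual function is $F(\lambda)=\inf_{z\in X^0}\{f_0(z)+\langle\lambda,g(z)\rangle\}$. The generalized augmented Lagrangian method of [6] starts at $\lambda^0\ge0$ with $F(\lambda^0)$ finite, and computes

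$$z^i\in\operatorname*{argmin}_{z\in X^0}\{f_0(z)+P_i(g(z))\},\qquad\lambda^{i+1}=\nabla P_i(g(z^i)),$$

where $P_i(y)=\sup_{\lambda\ge0}\{\langle\lambda,y\rangle-\alpha_i\phi(\lambda-\lambda^i)\}$.

We use Theorem 5 and equation (5) of [6]. If the minimizers $z^i$ exist, then $\{\lambda^i\}$ is the $\phi$-PPM sequence for $-F$ restricted to $\lambda\ge0$. Moreover, for differentiable $\phi$,

$$g(z^i)\le\alpha_i\nabla\phi(\lambda^{i+1}-\lambda^i),\quad\text{with equality if }\lambda^{i+1}>0.\tag{12}$$

**THEOREM 4:** *Let $\phi=\|\cdot\|_p^p/p$ with $1<p<\infty$ and $p\ne2$. Let $\alpha_i=\alpha$ and $\beta=\mu_p^2$. There are $c,C>0$, depending only on $p$, such that for all $N\ge1$:*

(i) *If the $z^i$ exist and a dual solution lies at $\ell_p$ distance $R$ from $\lambda^0$, then*

$$\|\max\{g(z^{N-1}),0\}\|_q\le C\alpha R^{p-1}N^{-\theta_p(1+\beta)}.$$

(ii) *For every $R>0$ there is such a problem which is a linear program, has at most $C(1+\log N)^2$ variables and constraints, and satisfies Slater's condition, and for which every convex combination of $z^0,\dots,z^{N-1}$ violates the last constraint by at least*

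$$c\,\alpha R^{p-1}N^{-\theta_p(1+\beta)}.$$

*Its dual error at $\lambda^N$ is at least $c\,\alpha R^pN^{-\theta_p}$.*

*Proof:* The right-hand side of (12) is $-\gamma^i$, so (i) follows from Theorem 1.

For (ii), write the function of Theorem 2 as $f(\lambda)=\max_k\{\langle e^k,\lambda\rangle+b_k\}$. Let $X^0$ be the unit simplex, and set

$$f_0(z)=-\sum_kb_kz_k,\qquad g(z)=-\sum_kz_ke^k.\tag{13}$$

Then $F=-f$, and the subproblems are solvable by compactness. The vectors $e^k$ include a positive multiple of each canonical basis vector, so Slater's condition holds.

The iterates constructed in Theorem 2 are positive. They are therefore the multipliers $\lambda^i$, and (12) gives $g(z^i)=-\gamma^i$. By Lemma 2(iii), the last component of $g(z^i)$ is at least $a^{p-1}\|\gamma^{N-1}\|_q$ for every $i<N$. Since $g$ is linear, Theorem 2 gives the conclusion. □

For the quartic kernel in Figure 1(B) of [6], the exact worst-case orders are thus $N^{-2}$ for the dual error and $N^{-9/4}$ for the infeasibility. Meanwhile, the distance from the multipliers to the dual solution can grow by a factor of order $N^{1/4}$.

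Construction (13) also applies to the finite polyhedral functions of Theorem 3, after a translation that makes the minimizer and the iterates $0,\dots,N$ positive. Hence that lower bound holds for the dual values on linear programs, whatever the kernel $\omega$.

## 6. FINAL REMARKS

### 6.1. The $\phi$-PPM

The lower bounds concern guarantees that are uniform over all dimensions. The function depends on $N$, so there is no conflict with the asymptotic rate of [9] on a fixed problem with bounded level sets. With a constant parameter, Theorem 2 needs only dimension $O(\log^2N)$. In Theorem 3 we do not control the dimension, and the same kernel is used in every coordinate. Geometrically decreasing parameters violate (8) and are not covered.

The loss belongs to the iteration and not to its subproblems. For $p\ge2$, centering the regularization at a suitable average of $x^i$ and $x^0$ restores the rate $N^{-(p-1)}$ in terms of the initial distance [9, Th. 3.3(i)]. Accelerated schemes with the same subproblems are studied in [1]. Theorem 2 shows that the plain method cannot match the anchored one when $p>2$.

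### 6.2. Augmented Lagrangians

Unlike Bertsekas's class $P_E^+$, the penalties of [6] need not be separable. Corollary 1 quantifies what this freedom gains. With a constant parameter and under (11), non-separable penalties reach every polynomial rate for the dual values, while those generated by a single scalar kernel stop at $N^{-\theta^*}$.

## APPENDIX A. KERNELS NEAR THE ORIGIN

*Proof of Lemma 3:* All functions involved are even and non-decreasing on $\mathbb R_+$.

1. *The case $p=\infty$.* For each integer $k\ge1$, the ratio $\bar\omega((1+1/k)\sigma)/\bar\omega(\sigma)$ is unbounded as $\sigma\downarrow0$. Otherwise $\bar\omega$ would be bounded below by a power near $0$. Choose $\sigma$ such that this ratio is at least $k^2$ and $\bar\omega(\sigma)\le1/k$, and set

$$\psi^{(k)}(t)=\big\lceil1/(k\bar\omega(\sigma))\big\rceil\,\bar\omega(\sigma t).$$

Then $\psi^{(k)}(1)\le2/k$ and $\psi^{(k)}(1+1/k)\ge k$, so $\psi^{(k)}\to\psi_\infty$.

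2. *The case $p<\infty$.* Fix $\eta>0$, $z>1$ and an integer $m\ge1$. By monotonicity, it suffices to approximate $\psi_p$ within $\eta$ at the points $z^j$ with $|j|\le m$. We then let $\eta\to0$, $z\to1$ and $z^m\to\infty$.

Since $\bar\omega(t)=o(t)$, there is an $l_0$ with $\sum_{l\ge l_0-m}\bar\omega(z^{-l})\le\eta/2$. For $r>p$ put

$$S_L=\sum_{l=l_0-m}^Lz^{lr}\bar\omega(z^{-l}).$$

By the definition of $p$, the terms of this sum are unbounded and are $O(z^{2(r-p)l})$. Hence

$$S_L\to\infty,\qquad\liminf_{L\to\infty}S_{L+m}/S_{L-m}\le z^{4(r-p)m}.\tag{14}$$

Consider

$$\psi(t)=\sum_{l=l_0}^L\Big\lfloor\frac{z^{lr}}{pS_L}\Big\rfloor\bar\omega(z^{-l}t).$$

At $t=z^j$ with $|j|\le m$, removing the integer parts changes the value by at most $\eta/2$ and leaves

$$\frac{z^{jr}}p\cdot\frac{S_{L-j}-S_{l_0-j-1}}{S_L}.$$

By (14), these numbers are all within $\eta/2$ of $z^{jp}/p$ if we take $r$ close to $p$ and then a suitable large $L$. □

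*Proof of Proposition 2:* By Theorem 3, only the upper bound is needed. Take $x^*=0$ and $f^*=0$, write $\omega(t)\sim K|t|^p/p$, and fix $\eta\in(0,1)$. The constants below depend only on $\omega$ and $\eta$.

On the compact set $\{\omega\le1\}$ we have $|t|^p\le C\omega(t)$. Since $\sum_i\phi(-v^i)\le f(x^0)\le1$, it follows from (11) that

$$\|x^0\|_p\le C,\qquad\sum_i\|v^i\|_p^p\le C.\tag{15}$$

A subgradient of $\omega$ at $t$ lies between the difference quotients formed with the points $(1\pm\varepsilon)t$. It is therefore asymptotic to $K|t|^{p-1}\operatorname{sgn}t$ as $t\to0$. So there is a $t_0>0$ such that

$$\|\gamma^i-KJ(v^i)\|_q\le\eta K\|v^i\|_p^{p-1}\qquad\text{whenever }\|v^i\|_p\le t_0.$$

Call these steps short. By (15), the number and the total length of the other steps are at most $C$.

Define $x(t)$, $\nu$, $H$ and $A$ as in the proof of Theorem 1, with $T_i=i$. Again $H$ is non-increasing and $0\le H\le1$. On a nonzero short step,

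$$H'\le-K(1-\eta)\nu^p,\qquad0<H\le K\nu^{p-1}(A+\eta)\|x\|_p.\tag{16}$$

With $\beta'=(\mu_p+\eta/2)^2/(1-\eta)$, the computation (5) becomes

$$\frac d{dt}\log\big(H^{\beta'}\|x\|_p\big)\le\frac\nu{\|x\|_p}\Big(-\frac{(\mu_p+\eta/2)^2}{A+\eta}+(2\mu_p+\eta)-(A+\eta)\Big)\le0.$$

On any other step, $H^{\beta'}\|x\|_p$ increases by at most the length of the step. Hence $H^{\beta'}\|x\|_p\le C$ at all times.

By (16), $H'\le-cH^{1+1/\theta'}$ on short steps, where $\theta'=(p-1)/(1+p\beta')$. At least $N-C$ of the first $N$ steps are short, so $f(x^N)\le CN^{-\theta'}$. Finally, $\theta'\to\theta_p$ as $\eta\to0$. □
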